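# Optimal Estimation Error Bounds for Learning with Multiple Complementary Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A *complementary label* names a class to which an example does not belong. For examples with *multiple complementary labels* (MCLs), Feng et al. (2020) bounded the estimation error by a Rademacher complexity times a coefficient of order between $k$ and $k^2$, where $k$ is the number of classes. We determine the optimal coefficient, up to a universal constant, for every Lipschitz loss and every distribution of the number $s$ of complementary labels. As a consequence, for any bounded Lipschitz loss and any hypothesis class, $n$ examples with MCLs attain the ordinary supervised bound at sample size $n\,\mathbb E[s/((k-1)(k-s))]$. For the four bounded losses used by Feng et al., this size rises to $n\,\mathbb E[s]/(k-1)$. Both sizes are optimal, and no logarithmic factor is lost. The bounds are attained by a *chained risk estimator*, and we prove that minimizing the unbiased empirical risk cannot attain them in general.

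## 1. Introduction

Exact labels are costly, and weakly supervised learning replaces them with cheaper annotations. In *complementary-label learning* (Ishida et al., 2017; 2019; Yu et al., 2018), a labeler only rules out one class. Feng et al. (2020) allowed a set of classes to be ruled out, derived an unbiased risk estimator, and proved an estimation error bound for its minimizer.

Their bound establishes consistency, but it does not tell us how much an example with MCLs is worth. It loses a factor $k$ even when all $k-1$ wrong classes are ruled out. It also sees the loss only through its range and Lipschitz constant, and it treats each set size as a separate sample.

This paper gives the optimal form of that bound under the same assumptions. We first find an explicit norm that measures the cost of estimating a loss value from MCLs (Section 3.2). We then construct a risk estimator (Section 4.1) whose error is governed by the Lipschitz constant of the loss in this norm (Section 4.2). Table 1 shows the gain when the set size is fixed. Finally, we prove matching lower bounds (Section 5), both for every loss and, with a worst-case loss, for every bounded scalar hypothesis class.

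**Table 1.** Order in $k$ of the coefficient of $\sum_y\mathfrak R_n(\mathcal G_y)$.

| | $s=1$ | $s=k/2$ | $s=k-1$ |
|---|---|---|---|
| Feng et al. (2020); Cao et al. (2020) | $k^2$ | $k$ | $k$ |
| This paper, any loss (optimal) | $k$ | $\sqrt k$ | $1$ |
| This paper, MAE, MSE, GCE, PHuber-CE (optimal) | $\sqrt k$ | $1$ | $1$ |

## 2. Related Work

This section fixes notation and recalls the closest results. The letter $c$ denotes a positive universal constant that may change from line to line.

### 2.1 Multi-Class Classification

Let $(x,y)\sim p(x,y)$ take values in $\mathcal X\times[k]$, with $k\ge2$. Let $\mathcal F$ be a class of integrable functions $f:\mathcal X\to\mathbb R^k$, taken to be countable to avoid measurability questions. Write
$$R(f)=\mathbb E\,\mathcal L(f(x),y),\qquad R^\star=\inf_{f\in\mathcal F}R(f).$$
We assume that $\mathcal L\ge0$, that each $\mathcal L(\cdot,y)$ is $\rho$-Lipschitz in the Euclidean norm, and that $C_{\mathcal L}=\sup_{x,f,y}\mathcal L(f(x),y)$ is finite. The *loss vector* of $z\in\mathbb R^k$ is $\ell(z)=(\mathcal L(z,y))_{y\in[k]}$.

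For independent uniform $\sigma_i\in\{\pm1\}^k$, let
$$\mathfrak R_m(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1m\sum_{i=1}^m\langle\sigma_i,f(x_i)\rangle .$$
This quantity is nonincreasing in $m$. It is at most $\sum_y\mathfrak R_m(\mathcal G_y)$, the sum of the usual Rademacher complexities of the classes $\mathcal G_y=\{f_y:f\in\mathcal F\}$.

Maurer (2016) proved that, for $\rho$-Lipschitz functions $g_i$ and independent random signs $\varepsilon_i$,
$$\mathbb E_\varepsilon\sup_f\sum_i\varepsilon_ig_i(f(x_i))\le\sqrt2\rho\,\mathbb E_\sigma\sup_f\sum_i\langle\sigma_i,f(x_i)\rangle .$$
Hence $m$ ordinary labels give, with probability at least $1-\delta$,
$$R(\hat f)-R^\star\le c\Big(\rho\,\mathfrak R_m(\mathcal F)+C_{\mathcal L}\sqrt{\log(2/\delta)/m}\Big).\tag{1}$$

### 2.2 Complementary-Label Learning

Let $n_j$ be the number of examples with $j$ complementary labels. Theorem 4 of Feng et al. (2020) bounds the estimation error by
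$$\sum_{j=1}^{k-1}p(s=j)\left(\frac{4\sqrt2\rho k(k-1)}{j}\sum_{y}\mathfrak R_{n_j}(\mathcal G_y)+(4k-4j-2)C_{\mathcal L}\sqrt{\frac{\log(2(k-1)/\delta)}{2n_j}}\right).\tag{2}$$
Cao et al. (2020) allow arbitrary weights on the sizes, again with coefficients of order $k^2/j$. They also use $(k-1)/\mathbb E[s]$ to normalize an unbiased estimator.

Ishida et al. (2017) and Katsura and Uchida (2020) treat one-versus-all and pairwise losses. For the one-versus-all loss and $s=1$, the former obtain a coefficient of order $k$. Chou et al. (2020) trace the overfitting of unbiased estimators to their variance. More recently, Su et al. (2026) gave Rademacher bounds for random subset queries, and Mai et al. (2026) gave a Fano-type bound that does not involve the sample size. These works do not determine the optimal coefficients in (2).

### 2.3 Corrupted Labels and Mean Estimation

For general label channels, van Rooyen and Williamson (2015) give upper bounds through the range of the corrected loss. Their lower bounds multiply the sample size by the Dobrushin coefficient, which for MCLs is $\mathbb E[s]/(k-1)$. Our Theorem 3(iii) is a bound of this kind. We show that this coefficient is attained for common losses, but that in general it is too large by a factor of up to $k-1$. Weighting corrupted sources by their reliability appears in Scott and Zhang (2019).

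We borrow from Bartl and Mendelson (2025) the idea of applying a robust mean estimator to each link of a chain. Our robust estimator is that of Catoni (2012). Their theorem needs an $L_4$–$L_2$ norm equivalence and is stated in terms of Gaussian width, which can be infinite for the classes considered here. To reach Rademacher complexity, we use the decomposition theorem of Bednorz and Martynek (2022), which builds on Bednorz and Latała (2014).

## 3. Multiple Complementary Labels

We recall the model and then quantify the information in one set of MCLs.

### 3.1 Data Generation Process

We use the model of Feng et al. (2020). A pair $(x,y)$ and a size $s\in\{1,\dots,k-1\}$ are drawn independently, and $\bar Y$ is a uniform $s$-subset of $[k]\setminus\{y\}$. The learner sees $n$ independent copies $(x_i,\bar Y_i)$.

Our bounds use a *size profile* $q$, which can be chosen in either of two ways.

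- **Known profile.** Take $q_j=p(s=j)$.
- **Empirical profile.** Take $q_j=n_j/n$. All probabilities are then conditional on $(n_1,\dots,n_{k-1})$, and the learner needs no knowledge of $p(s)$.

Section 4 holds for both choices.

### 3.2 Supervision Information

For $t>0$, define
$$\kappa_j=\frac{k-1-j}{j},\qquad\Phi(t)=\Big(\sum_j\frac{q_j}{t+\kappa_j}\Big)^{-1},$$
and extend $\Phi$ to $0$ by continuity. The function $\Phi$ is nondecreasing, and $\Phi(t)/t$ is nonincreasing. For $v\in\mathbb R^k$, let
$$M(v)^2=\max_\pi\min_{\alpha\in\mathbb R}\sum_y\Phi(\pi_y)(v_y-\alpha)^2,\qquad N(v)=\|v\|_\infty+M(v),$$
where $\pi$ ranges over probability vectors. As a maximum of quotient seminorms, $M$ is a seminorm, and it vanishes on constant vectors. Thus $N$ is a norm. Two values of $\Phi$ play a special role:
$$\lambda_\infty=\frac1{k\Phi(1/k)}=\sum_j\frac{q_j\,j}{(k-1)(k-j)},\qquad\lambda_2=\frac1{\Phi(1)}=\sum_j\frac{q_j\,j}{k-1}.$$
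Both lie in $(0,1]$.

Let $W(\bar Y\mid y)$ be the law of $\bar Y$ given $y$ when $s\sim q$. For $h\in\mathbb R^k$, put $(Wh)(\bar Y)=\sum_yh_yW(\bar Y\mid y)$. The Fisher information at a positive probability vector $\pi$ in direction $h$ is
$$I_\pi(h)=\sum_{\bar Y}\frac{(Wh)(\bar Y)^2}{(W\pi)(\bar Y)},$$
where the sum runs over sets of positive probability.

The first theorem identifies $N(v)$, up to constants, as the least worst-case root mean square of an unbiased estimate of $v_y$.

**Theorem 1.** *Let $s\sim q$ and $v\in\mathbb R^k$.*

*(a) There is a function $\psi_v$ such that, for all $y$,*
$$\mathbb E[\psi_v(\bar Y)\mid y]=v_y,\qquad\mathbb E[\psi_v(\bar Y)^2\mid y]\le2N(v)^2.$$

*(b) There are a positive probability vector $\pi$ and $h\in\mathbb R^k$ with*
$$I_\pi(h)\le1,\qquad\langle h,v\rangle\ge N(v)/8,\qquad|h_y|\le k^{3/2}\pi_y/2\ \text{ for all }y.$$
*Consequently, every $\psi$ with $\mathbb E[\psi\mid y]=v_y$ for all $y$ satisfies $\max_y\mathbb E[\psi^2\mid y]\ge N(v)^2/64$.*

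*(c) We have $N(v)\le3\|v\|_\infty/\sqrt{\lambda_\infty}$ and $M(v)\le\|v\|_2/\sqrt{\lambda_2}$.*

Appendix A contains the proof. From now on, $\psi_v$ is the function of least Euclidean norm that satisfies (a).

## 4. Learning with Multiple Complementary Labels

We now build the risk estimator, bound its estimation error, and evaluate the bound for specific losses.

### 4.1 Chained Risk Estimator

Measure the Lipschitz constant and the range of the loss in the norm $N$:
$$\bar\rho=\sup_{z\ne z'}\frac{N(\ell(z)-\ell(z'))}{\|z-z'\|_2},\qquad D=\sup_{x,\ f,f'\in\mathcal F}N\big(\ell(f(x))-\ell(f'(x))\big).$$
Both are finite by Theorem 1(c). If $D=0$, every hypothesis is optimal, so we assume $D>0$.

**Arrays.** An *array* is a tuple $u=(u_1,\dots,u_n)$ of vectors in $\mathbb R^k$. Put
$$|u|_N^2=\frac1n\sum_iN(u_i)^2,\qquad|u|_1=\frac1n\sum_i\|u_i\|_\infty,\qquad\mu(u)=\frac1n\sum_i\langle p(\cdot\mid x_i),u_i\rangle .$$
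For $\beta>0$, we estimate $\mu(u)$ by
$$\hat\mu_\beta(u)=\frac1{n\eta}\sum_i\chi\big(\eta\,\psi_{u_i}(\bar Y_i)\big),\qquad\eta=\frac{\sqrt{\beta/n}}{|u|_N},$$
where $\chi(t)=\operatorname{sign}(t)\log(1+|t|+t^2/2)$ and $\hat\mu_\beta(0)=0$. Fix $f_0\in\mathcal F$, and associate with each $f$ the array $u^f_i=\ell(f(x_i))-\ell(f_0(x_i))$.

**Chains.** A *chain* is an eventually constant sequence of arrays $\mathbf u=(u^0,u^1,\dots)$, with final value $u^\infty$. A *system* is a nonempty finite set of chains that has at most $2^{2^{l+1}}$ distinct prefixes $(u^0,\dots,u^l)$ for each $l\ge0$. Define
$$\operatorname{cost}(f,\mathbf u)=|u^f-u^\infty|_1+\sum_{l\ge1}\sqrt{\frac{2^l}n}\,|u^l-u^{l-1}|_N,\qquad\Gamma=\inf_{\text{systems }\mathcal C}\ \sup_{f}\ \min_{\mathbf u\in\mathcal C}\operatorname{cost}(f,\mathbf u).$$
Given $q$, these quantities depend on the data only through $x_1,\dots,x_n$. By continuity, arrays with rational entries suffice, so the choices below can be made measurably.

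**The learner.** Given $\delta\in(0,1)$, let $l_0$ be the least integer with $2^{l_0}\ge\log(8/\delta)$, and put $\beta_l=3\cdot2^l$.

1. Choose a system, and assign to each $f$ a chain $\mathbf u(f)$ in it of cost at most $\Gamma+D/\sqrt n$.
2. Group the hypotheses by the prefix of their chain up to level $l_0$. Choose one representative in each group, and write $\tilde f$ for the representative of $f$.
3. With $T(f)=\sum_{l>l_0}\hat\mu_{\beta_l}\big(u^l(f)-u^{l-1}(f)\big)$, return a minimizer $\hat f\in\mathcal F$ of
$$\hat R(f)=\hat\mu_{\beta_{l_0}}(u^{\tilde f})+T(f)-T(\tilde f).$$

A minimizer exists because $\hat R$ takes finitely many values. The quantity $\hat R(f)$ estimates $R(f)-R(f_0)$. The residual $u^f-u^\infty$ is never estimated, so the label noise is not amplified on that part of the loss.

### 4.2 Estimation Error Bound

**Theorem 2.** *With probability at least $1-\delta$,*
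$$R(\hat f)-R^\star\le c\left[\min_{1\le m\le n}\Big(\rho+\bar\rho\sqrt{\frac mn}\Big)\mathfrak R_m(\mathcal F)+D\sqrt{\frac{\log(2/\delta)}n}\right].$$
*The same bound holds for $\mathbb E R(\hat f)-R^\star$.*

Appendix B contains the proof. The learner does not depend on $m$, and nothing is assumed about the decay of $\mathfrak R_m(\mathcal F)$. Theorem 1(c) turns this result into the supervised bound at a reduced sample size.

**Corollary 1.** *With probability at least $1-\delta$, the learner satisfies (1) with $m=\lceil\lambda_\infty n\rceil$.*

To compare with (2), use the empirical profile, for which $\lambda_\infty n\ge n_jj/((k-1)(k-j))$ for every $j$. Theorem 1(c) and Theorem 2 with $m=n_j$ bound the error by
$$c\min_{j:\,n_j>0}\sqrt{\frac{(k-1)(k-j)}j}\left(\rho\,\mathfrak R_{n_j}(\mathcal F)+C_{\mathcal L}\sqrt{\frac{\log(2/\delta)}{n_j}}\right).$$
The leading square root is at most $k-j$, and it is smaller than $k(k-1)/j$ by a factor of at least $2\sqrt{k-1}$. So, up to a universal constant, our bound is never worse than (2) under any reweighting of the sizes. Its complexity coefficient is always better by a factor of order at least $\sqrt k$.

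### 4.3 Practical Loss Functions

Let $\hat p=\operatorname{softmax}(z)$. Call a loss *$K$-regular* if it equals $\varphi(\hat p_y)$ or $\varphi(\hat p_y)+\|\hat p\|_2^2$, where $\varphi$ is continuously differentiable and
$$1\le-\varphi'(t)\le K/\sqrt t\qquad(0<t\le1).$$
All four bounded losses of Feng et al. (2020) are regular.

- MAE has $\varphi(t)=2-2t$, and MSE has $\varphi(t)=1-2t$. Both have $K=2$.
- GCE has $\varphi(t)=(1-t^{0.7})/0.7$ and $K=1$.
- PHuber-CE has $-\varphi'(t)=\min\{10,1/t\}$ and $K=\sqrt{10}$.

**Corollary 2.** *For a $K$-regular loss and $m=\lceil\lambda_2n\rceil$, with probability at least $1-\delta$,*
$$R(\hat f)-R^\star\le cK\Big(\mathfrak R_m(\mathcal F)+\sqrt{\log(2/\delta)/m}\Big).$$

Both corollaries are proved in Appendix C. For the empirical profile, $\lambda_2n=\sum_i|\bar Y_i|/(k-1)$. Thus $k-1$ complementary labels count as one ordinary label in this bound, however they are spread over the examples.

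Cross entropy and the one-versus-all sigmoid loss have the form $\varphi(z_y)+\omega(z)$, where $\varphi$ and $\omega$ have universal Lipschitz constants. Theorem 1(c) therefore gives $\bar\rho\le c/\sqrt{\lambda_2}$ for them too. At $s=1$, this improves the coefficient of Ishida et al. (2017) from order $k$ to order $\sqrt k$.

## 5. Lower Bounds

In this section $q_j=p(s=j)$ is arbitrary and known. A *learner* is any procedure, possibly randomized, that returns a member of the hypothesis class. All proofs are in Appendix D.

Given $z,z'\in\mathbb R^k$, let $\mathcal F_d=\{f_\tau:\tau\in\{\pm1\}^d\}$ be the class on $[d]\times\{\pm1\}$ in which $f_\tau(a,\zeta)$ equals $z$ if $\zeta=\tau_a$ and $z'$ otherwise. For every input distribution, the Cauchy–Schwarz inequality gives
$$\mathfrak R_m(\mathcal F_d)=\frac1{2m}\sum_a\mathbb E\Big|\sum_{i:a_i=a}\zeta_i\langle\sigma_i,z-z'\rangle\Big|\le\frac{\|z-z'\|_2}2\sqrt{\frac dm}.\tag{3}$$

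Let $w\in\{-1,0,1\}^k$ have $\lfloor k/2\rfloor$ entries of each sign, and define
$$\mathcal L^\circ(z,y)=1-w_y\max\{-1,\min\{1,z_1\}\}.$$
This loss is $1$-Lipschitz and takes values in $[0,2]$. We write $\mathbf e_y$ for the unit vectors.

**Theorem 3.** *Let $\delta\le1/8$ and $d'=d+\log(1/\delta)$. In each case below, every learner for $\mathcal F_d$ has a distribution under which, with probability greater than $\delta$, its estimation error is at least:*

*(i) $c\,N(\ell(z)-\ell(z'))\sqrt{d'/n}$, for any loss, any $z,z'$, and $n\ge k^3d'$;*

*(ii) $c\min\{1,\sqrt{d'/(\lambda_\infty n)}\}$, for the loss $\mathcal L^\circ$, $z=-\mathbf e_1$, $z'=\mathbf e_1$, and any $n$;*

*(iii) $c\min\{1,\sqrt{d'/(\lambda_2n)}\}$, for any regular loss, suitable $z,z'$ with $z-z'=\mathbf e_1-\mathbf e_2$, and any $n$.*

To compare (i) with Theorem 2, take $\rho$ to be the least Lipschitz constant, so that $\rho\le\bar\rho$. The class $\mathcal F_d$ has $D=N(\ell(z)-\ell(z'))$, and we may choose $z,z'$ with $D\ge\bar\rho\|z-z'\|_2/2$. By (3), Theorem 2 then gives the upper bound $cD\sqrt{d'/n}$. Hence both terms of Theorem 2 are tight for every loss. Parts (ii) and (iii) match Corollaries 1 and 2 at every sample size.

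The effective sample size $\lambda_\infty n$ is also exact class by class. For a countable class $\mathcal G$ of functions $\mathcal X\to[-1,1]$, let
$$\mathfrak R^*_m(\mathcal G)=\sup_{x_1,\dots,x_m}\mathbb E_\varepsilon\sup_{g\in\mathcal G}\frac1m\sum_i\varepsilon_ig(x_i).$$

**Theorem 4.** *Take the loss $\mathcal L^\circ$, the class $\mathcal F=\{g\,\mathbf e_1:g\in\mathcal G\}$, and $m=\lceil\lambda_\infty n\rceil$. For every $\mathcal G$, $k$, $q$ and $n$,*
$$\frac1{384}\,\mathfrak R^*_m(\mathcal G)\le\inf_{\hat f}\sup_{p(x,y)}\big(\mathbb ER(\hat f)-R^\star\big)\le c\,\mathfrak R_m^*(\mathcal G).$$

Ordinary labels are the case $s=k-1$, where $\lambda_\infty=1$. So, for each of these problems, $n$ examples with MCLs and $\lceil\lambda_\infty n\rceil$ ordinary examples have the same minimax error up to universal constants.

Finally, a sharper analysis of the original learner could not give Corollary 1.

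**Proposition 1.** *Let $s=1$, let $k\ge6$ be even, and let $n\ge k^4$. For the loss $\mathcal L^\circ$, there are a finite class and a distribution such that the minimizer of the unbiased empirical risk has error at least $1/2$ with probability at least $0.9$, while the bound of Corollary 1 is at most $c\sqrt{\log(2/\delta)}/k$.*

## 6. Conclusion

We determined how the estimation error bound for MCLs depends on the number of classes, the distribution of set sizes, and the loss. One explicit norm governs both the upper and the lower bounds. The results are statistical: we have not optimized the universal constants, and we do not claim that the chained estimator can be computed efficiently. The lower bounds concern learners that return a member of the class, as both our learner and that of Feng et al. do.

## A. Proofs about the Supervision Information

Theorem 1 is trivial for $v=0$, so assume $v\ne0$.

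### A.1 Proof of Theorem 1(a)

For $a\in[k]$, put $\xi_a=1-\frac{k-1}s\mathbb I[a\in\bar Y]$. Then $\mathbb E[\xi_a\mid y,s]=\mathbb I[a=y]$.

Suppose $k\ge3$. Given $y$ and $s=j$, the indicators $\mathbb I[a\in\bar Y]$ for $a\ne y$ have covariance matrix
$$\frac{j(k-1-j)}{(k-1)(k-2)}\Big(\mathrm{Id}-\frac{\mathbf 1\mathbf 1^\top}{k-1}\Big).$$
Since $(k-1)/(k-2)\le2$, every $g\in\mathbb R^k$ satisfies
$$\mathbb E[\langle g,\xi\rangle^2\mid y,s=j]\le g_y^2+2\kappa_j\|g\|_2^2.\tag{4}$$
For $k=2$ the conditional variance is zero, so (4) holds as well.

Fix a probability vector $\pi$ and $\epsilon>0$. Choose a minimizer $\alpha$ of $\sum_a\Phi(\pi_a)(v_a-\alpha)^2$ with $|\alpha|\le\|v\|_\infty$. Define
$$\omega_a(j)=\frac{\Phi(\pi_a+\epsilon)}{\pi_a+\epsilon+\kappa_j},\qquad\psi=\alpha+\sum_a(v_a-\alpha)\,\omega_a(s)\,\xi_a.$$
Since $\sum_jq_j\omega_a(j)=1$, we have $\mathbb E[\psi\mid y]=v_y$ for all $y$. When $y\sim\pi$, (4) gives
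$$\mathbb E_\pi(\psi-\alpha)^2\le\sum_a(v_a-\alpha)^2\sum_jq_j\,\omega_a(j)^2(\pi_a+2\kappa_j)\le2\sum_a\Phi(\pi_a+\epsilon)(v_a-\alpha)^2.$$
Letting $\epsilon\to0$ shows that the infimum of $\mathbb E_\pi\psi^2$ over unbiased $\psi$ is at most $(\|v\|_\infty+\sqrt2M(v))^2$.

The unbiased functions form a convex set. The map $(\psi,\pi)\mapsto\mathbb E_\pi\psi^2$ is continuous, convex in $\psi$ and linear in $\pi$, and the simplex is compact. The minimax theorem gives
$$\inf_\psi\max_y\mathbb E[\psi^2\mid y]\le(\|v\|_\infty+\sqrt2M(v))^2<2N(v)^2.\qquad\square$$

### A.2 Proof of Theorem 1(b)

Write $h(S)=\sum_{y\in S}h_y$. Fix $j$, put $b=k-j$, and let $S$ be a uniform $b$-subset of $[k]$, which represents the complement of $\bar Y$. Since $\binom kj/\binom{k-1}j=k/b$,
$$I_\pi(h)=\sum_jq_jI_j(h),\qquad I_j(h)=\frac kb\,\mathbb E\frac{h(S)^2}{\pi(S)}.$$
The Cauchy–Schwarz inequality and a direct expansion give, for every $h$,
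$$I_j(h)\le\sum_y\frac{h_y^2}{\pi_y},\qquad\mathbb E\,h(S)^2=\frac{bj}{k(k-1)}\|h\|_2^2+\frac{b(b-1)}{k(k-1)}\Big(\sum_yh_y\Big)^2.\tag{5}$$

**Lemma 1.** *If $\pi_y\ge1/(2k)$ for all $y$ and $\sum_yh_y=0$, then $I_\pi(h)\le18\sum_yh_y^2/\Phi(\pi_y)$.*

*Proof.* It suffices to show that $I_j(h)\le18\sum_yh_y^2/(\pi_y+\kappa_j)$ for each $j$. Note that $\pi(S)\ge b/(2k)$.

If $j\le k/2$, then (5) gives
$$I_j(h)\le\frac{2k}b\cdot\frac j{k-1}\|h\|_2^2\le\frac{4\|h\|_2^2}{1+\kappa_j},$$
which suffices because $\pi_y\le1$.

If $j>k/2$, write $h=h'+h''$, where $h'$ keeps the coordinates with $\pi_y>b/k$. Put $J=\sum_y(h'_y)^2/\pi_y$. Then $I_j(h')\le J$, and $(\sum_yh''_y)^2=(\sum_yh'_y)^2\le J$ by Cauchy–Schwarz. By (5),
$$I_j(h'')\le\frac{2k^2}{b^2}\Big(\frac bk\|h''\|_2^2+\frac{b^2}{k^2}J\Big)=\frac{2k}b\|h''\|_2^2+2J.$$
Therefore
$$I_j(h)\le2I_j(h')+2I_j(h'')\le6\sum_y\frac{h_y^2}{\max\{\pi_y,b/k\}}.$$
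Finally, $\kappa_j\le2b/k$, so $\pi_y+\kappa_j\le3\max\{\pi_y,b/k\}$. $\square$

We now construct two pairs $(\pi,h)$.

The first is needed only when $M(v)>0$. Let $\pi$ be the average of the uniform vector and a maximizer in the definition of $M(v)$. Since $\Phi$ is nondecreasing and $\Phi(t/2)\ge\Phi(t)/2$,
$$Q:=\min_\alpha\sum_y\Phi(\pi_y)(v_y-\alpha)^2\ge M(v)^2/2.$$
At the minimizing $\alpha$, put $h_y=\Phi(\pi_y)(v_y-\alpha)/\sqrt{18Q}$. Then $\sum_yh_y=0$, so $I_\pi(h)\le1$ by Lemma 1. Also $\langle h,v\rangle=\sqrt{Q/18}\ge M(v)/6$. Since $\Phi(1)\le k-1$,
$$|h_y|\le\sqrt{\Phi(\pi_y)/18}\le\sqrt k/4\le k^{3/2}\pi_y/2.$$

For the second pair, choose $y$ with $|v_y|=\|v\|_\infty$. Take any positive $\pi$ with $\pi_y=1/2$, and let $h=\operatorname{sign}(v_y)\mathbf e_y/\sqrt2$. Then $I_\pi(h)\le1$ by (5), $\langle h,v\rangle=\|v\|_\infty/\sqrt2$, and $|h_y|\le k^{3/2}/4$.

The better pair has $\langle h,v\rangle\ge N(v)/(6+\sqrt2)\ge N(v)/8$. The last claim is the Cramér–Rao argument: for unbiased $\psi$,
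$$\langle h,v\rangle=\sum_{\bar Y}\psi(\bar Y)(Wh)(\bar Y)\le\sqrt{I_\pi(h)\,\mathbb E_\pi\psi^2}.\qquad\square$$

### A.3 Proof of Theorem 1(c)

Take $\alpha=0$ in the definition of $M$. The monotonicity properties of $\Phi$ give $\Phi(t)\le(1+kt)\Phi(1/k)$. Hence $\sum_y\Phi(\pi_y)\le2/\lambda_\infty$, which proves the first bound. The second follows from $\Phi(\pi_y)\le\Phi(1)$. $\square$

## B. Proof of Theorem 2

We control one link, then the whole estimator, and then $\Gamma$.

**Lemma 2.** *Condition on $x_1,\dots,x_n$, and fix $u$, $\beta>0$ and $t\ge1$. With probability at least $1-2e^{-t\beta}$,*
$$|\hat\mu_\beta(u)-\mu(u)|\le3t\,|u|_N\sqrt{\beta/n}.$$

*Proof.* Assume $u\ne0$. Fix a sign, and put $X_i=\pm\chi(\eta\psi_{u_i}(\bar Y_i))$ and $g_i(j)=\mathbb E[e^{X_i/2}\mid s_i=j]$. For all real $a$ we have $e^{\pm\chi(a)}\le1\pm a+a^2/2$. Jensen's inequality and Theorem 1(a) therefore give
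$$\sum_jq_jg_i(j)^2\le\exp\Big(\pm\eta\langle p(\cdot\mid x_i),u_i\rangle+\eta^2N(u_i)^2\Big).$$
Given the sizes, the $X_i$ are independent. We claim that
$$\mathbb E\,e^{\sum_iX_i/2}=\mathbb E\prod_ig_i(s_i)\le\prod_i\Big(\sum_jq_jg_i(j)^2\Big)^{1/2}.$$
For the known profile, this follows from independence and Jensen's inequality. For the empirical profile, the sizes are a uniform permutation of a fixed list. The claim is then the theorem of Carlen et al. (2006): the permanent of an $n\times n$ matrix is at most $n!/n^{n/2}$ times the product of the Euclidean norms of its columns.

Apply Markov's inequality for both signs. With probability at least $1-2e^{-t\beta}$,
$$|\hat\mu_\beta(u)-\mu(u)|\le\eta|u|_N^2+\frac{2t\beta}{n\eta}=(1+2t)|u|_N\sqrt{\beta/n}.\qquad\square$$

**Lemma 3.** *Condition on $x_1,\dots,x_n$, and let $t\ge1$. With probability at least $1-4(\delta/8)^t$,*
$$\sup_f|\hat R(f)-\mu(u^f)|\le ct\Big(\Gamma+D\sqrt{\log(8/\delta)/n}\Big).$$

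*Proof.* Apply Lemma 2 to the arrays $u^{\tilde f}$ at level $l_0$ and to all links at levels $l>l_0$. Level $l$ has at most $2^{2^{l+1}}\le e^{2\cdot2^l}$ such arrays. The total failure probability is at most
$$2\sum_{l\ge l_0}e^{-t2^l}\le4e^{-t2^{l_0}}\le4(\delta/8)^t.$$

Work outside this event. Since $\mu$ is linear and $|\mu(u)|\le|u|_1$, telescoping gives, for every $f$,
$$\big|T(f)-\mu\big(u^f-u^{l_0}(f)\big)\big|\le3\sqrt3\,t\operatorname{cost}(f,\mathbf u(f)).$$
Because $u^{l_0}(f)=u^{l_0}(\tilde f)$, the difference $T(f)-T(\tilde f)$ is within $6\sqrt3\,t(\Gamma+D/\sqrt n)$ of $\mu(u^f)-\mu(u^{\tilde f})$.

Finally, $|u^{\tilde f}|_N\le D$ and $2^{l_0}<2\log(8/\delta)$. So the first term of $\hat R(f)$ is within $ctD\sqrt{\log(8/\delta)/n}$ of $\mu(u^{\tilde f})$. $\square$

To bound $\Gamma$, recall that for $\alpha\in\{1,2\}$,
$$\gamma_\alpha(\mathcal H,d)=\inf\sup_{h\in\mathcal H}\sum_{l\ge0}2^{l/\alpha}\operatorname{diam}_d\mathcal P_l(h).$$
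The infimum runs over nested partitions $\mathcal P_l$ with $|\mathcal P_0|=1$ and $|\mathcal P_l|\le2^{2^l}$, and $\mathcal P_l(h)$ is the cell containing $h$. We use three published results.

**Decomposition theorem** (Bednorz and Martynek, 2022; Talagrand, 2021, Theorem 6.8.3). *Let $\mathcal H\subset L_2(\nu)$ be a countable class of mean-zero functions, let $X_i$ be independent with law $\nu$, and put $S_m=\mathbb E\sup_{h\in\mathcal H}|\sum_{i\le m}h(X_i)|$. Then $\mathcal H\subset\mathcal H_1+\mathcal H_2$ for classes that satisfy*
$$\gamma_2(\mathcal H_1,L_2)\le\frac{cS_m}{\sqrt m},\qquad\gamma_1(\mathcal H_1,L_\infty)\le cS_m,\qquad\mathbb E\sup_{h\in\mathcal H_2}\sum_{i\le m}|h(X_i)|\le cS_m.$$

**Khintchine's inequality.** *For uniform $\sigma\in\{\pm1\}^k$, we have $\|z\|_2\le\sqrt2\,\mathbb E|\langle\sigma,z\rangle|$.*

**Kirszbraun's theorem.** *A Lipschitz map from a subset of a Hilbert space into $\mathbb R^k$ extends to the whole space with the same constant.*

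**Lemma 4.** *For $1\le m\le n$, we have $\mathbb E\Gamma\le c(\rho+\bar\rho\sqrt{m/n})\,\mathfrak R_m(\mathcal F)$.*

*Proof.* Put $r=\mathfrak R_m(\mathcal F)$, which we may assume finite. Let $\nu$ be the law of $(x,\sigma)$, and define
$$Z_f(x,\sigma)=\langle\sigma,f(x)-f_0(x)\rangle.$$
These functions have mean zero. They are odd in $\sigma$ and $Z_{f_0}=0$, so this class has $S_m\le2mr$. In particular, the envelope $\sup_f\|f(x)-f_0(x)\|_2$ is finite almost surely. If $r=0$, the envelope and $\Gamma$ vanish almost surely, so assume $r>0$.

We may also assume that the envelope is bounded. To see this, replace every $f$ by $f_0$ on the set where the envelope exceeds a threshold. This does not increase $r$, by Jensen's inequality. It changes $\mathbb E\Gamma$ by at most $D$ times the probability of that set, which tends to zero as the threshold grows.

*Step 1: decomposition.* Write $Z_f=A_f+B_f$ with $A_f\in\mathcal H_1$ and $B_f\in\mathcal H_2$, and put $b_f(x)=\mathbb E_\sigma|B_f(x,\sigma)|$. Averaging over the $m$-subsets of $[n]$ and using Jensen's inequality,
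$$\mathbb E\sup_f\frac1n\sum_{i\le n}b_f(x_i)\le\mathbb E\sup_f\frac1m\sum_{i\le m}|B_f(x_i,\sigma_i)|\le cr.\tag{6}$$

Take the common refinement of nearly optimal partitions for $\gamma_1$ and $\gamma_2$, and pull it back along $f\mapsto A_f$. This gives nested partitions of $\mathcal F$ with at most $2^{2^{l+1}}$ cells at level $l$. Choose a representative in each cell, and let $f^{(l)}$ represent the level-$l$ cell of $f$.

Put $H^f_l=A_{f^{(l)}}-A_{f^{(l-1)}}$. Both representatives lie in the level-$(l-1)$ cell of $f$, so for all $f$,
$$\sum_{l\ge1}2^{l/2}\|H_l^f\|_{L_2}\le c\sqrt m\,r,\qquad\sum_{l\ge1}2^l\|H_l^f\|_{L_\infty}\le cmr,\qquad\|A_f-A_{f^{(l)}}\|_{L_\infty}\le c\,2^{-l}mr.\tag{7}$$

*Step 2: returning to score vectors.* The function $A_f(x,\cdot)$ need not be linear in $\sigma$, so it does not directly define a point of $\mathbb R^k$. Fix $i$, and let $\|\cdot\|_\sigma$ be the $L_2$ norm over uniform $\sigma$. Khintchine's inequality gives
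$$\|f(x_i)-g(x_i)\|_2\le\sqrt2\Big(\|A_f(x_i,\cdot)-A_g(x_i,\cdot)\|_\sigma+b_f(x_i)+b_g(x_i)\Big).$$
In the Hilbert space $L_2(\sigma)\oplus\ell_2(\mathcal F)$, consider the points
$$P_f=\big(A_f(x_i,\cdot),\ b_f(x_i)\mathbf e_f\big).$$
For $f\ne g$, the squared distance between $P_f$ and $P_g$ is the sum of the squares of the three terms in parentheses above. So $P_f\mapsto f(x_i)$ is well defined and $\sqrt6$-Lipschitz.

Let $U_i$ be a Kirszbraun extension of this map, and set $a_i^f=U_i(A_f(x_i,\cdot),0)$. Then
$$\|a_i^f-f(x_i)\|_2\le\sqrt6\,b_f(x_i),\qquad\|a_i^f-a_i^g\|_2\le\sqrt6\,\|A_f(x_i,\cdot)-A_g(x_i,\cdot)\|_\sigma.\tag{8}$$

*Step 3: a system of small cost.* Fix an integer $L$, and give $f$ the chain
$$u^l_i=\ell\big(a_i^{f^{(\min\{l,L\})}}\big)-\ell(f_0(x_i)).$$
Its prefix up to level $l$ is determined by the cell of $f$ at level $\min\{l,L\}$, so these chains form a system. For a function $H(x,\sigma)$, write $\|H\|_n^2=\frac1n\sum_i\|H(x_i,\cdot)\|_\sigma^2$. By (7), (8) and the definitions of $\rho$ and $\bar\rho$, the cost for $f$ is almost surely at most
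$$\sqrt6\,\rho\Big(\frac1n\sum_ib_f(x_i)+c\,2^{-L}mr\Big)+\sqrt6\,\bar\rho\,V,\qquad V:=\sup_f\sum_{l\ge1}\sqrt{\frac{2^l}n}\,\|H_l^f\|_n.\tag{9}$$

*Step 4: bounding $V$.* A variable $X\in[0,1]$ satisfies $\mathbb Ee^X\le e^{2\mathbb EX}$. Apply this to $\|H(x_i,\cdot)\|_\sigma^2/\|H\|_{L_\infty}^2$ for a fixed nonzero $H$. Markov's inequality shows that, with probability at least $1-e^{-3t2^l}$,
$$\|H\|_n^2\le2\|H\|_{L_2}^2+\frac{3t2^l}n\|H\|_{L_\infty}^2.$$
There are at most $e^{2\cdot2^l}$ distinct functions $H^f_l$ at level $l$. For $t\ge1$, the inequality therefore holds for all of them, at all levels, with probability at least $1-\sum_{l\ge1}e^{-t2^l}\ge1-e^{-t}$.

On that event, (7) gives $V\le c\sqrt t\,(\sqrt{m/n}+m/n)\,r$. Integrating over $t$ and using $m\le n$ yields $\mathbb EV\le c\sqrt{m/n}\,r$. Combine this with (6) and (9), and let $L\to\infty$. $\square$

**Completing the proof of Theorem 2.** Let
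$$\Delta=\sup_f|\mu(u^f)-R(f)+R(f_0)|.$$
Since $\hat f$ minimizes $\hat R$,
$$R(\hat f)-R^\star\le2\sup_f|\hat R(f)-\mu(u^f)|+2\Delta.\tag{10}$$

The quantity $\mu(u^f)$ is an average of independent terms with mean $R(f)-R(f_0)$. Each map $z\mapsto\langle p(\cdot\mid x_i),\ell(z)\rangle$ is $\rho$-Lipschitz, and $u^{f_0}=0$. Symmetrization and Maurer's inequality give, for $m\le n$,
$$\mathbb E\Delta\le4\sqrt2\rho\,\mathfrak R_n(\mathcal F)\le4\sqrt2\rho\,\mathfrak R_m(\mathcal F).$$

Changing one $x_i$ changes $\Delta$ by at most $2D/n$. For a fixed chain, it affects only the term $|u^f-u^\infty|_1$ of the cost, also by at most $2D/n$. Hence it changes $\Gamma+\Delta$ by at most $4D/n$. The $x_i$ are independent of the sizes, so McDiarmid's inequality applies under either profile. With probability at least $1-\delta/2$,
$$\Gamma+\Delta\le\mathbb E(\Gamma+\Delta)+D\sqrt{8\log(2/\delta)/n}.$$

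Now combine (10), Lemma 3 with $t=1$, and Lemma 4 at the minimizing $m$. This proves the high-probability bound. For the bound in expectation, integrate Lemma 3 over $t$ and take expectations in (10). $\square$

## C. Proofs of the Corollaries

### C.1 Proof of Corollary 1

If $\lambda_\infty n<1$, then $m=1$, and the claim holds because the error is at most $C_{\mathcal L}$. Otherwise $\lambda_\infty n\le m\le\min\{n,2\lambda_\infty n\}$. Theorem 1(c) gives $\bar\rho\le3\rho/\sqrt{\lambda_\infty}$ and $D\le3C_{\mathcal L}/\sqrt{\lambda_\infty}$. Substitute these into Theorem 2. $\square$

### C.2 Proof of Corollary 2

The derivative of the softmax along a unit vector $g$ is $\dot p_y=\hat p_y(g_y-\langle\hat p,g\rangle)$. Therefore
$$\sum_y\big(\varphi'(\hat p_y)\dot p_y\big)^2\le K^2\sum_y\hat p_y(g_y-\langle\hat p,g\rangle)^2\le K^2.$$
So $z\mapsto(\varphi(\hat p_y))_y$ is $K$-Lipschitz in the Euclidean norm. Its range has Euclidean diameter at most $4K$, because $|\varphi(t)-\varphi(0^+)|\le2K\sqrt t$.

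The term $\|\hat p\|_2^2$ lies in $[0,1]$, and it is $2$-Lipschitz in $z$ because $\|\dot p\|_2\le1$. It does not depend on $y$, so it does not affect $M$. Since $K\ge1$, Theorem 1(c) lets us take $\rho=3K$ and gives
$$\bar\rho\le4K/\sqrt{\lambda_2},\qquad D\le7K/\sqrt{\lambda_2}.$$
The error is always at most $3K$, and we conclude as in C.1. $\square$

## D. Proofs of the Lower Bounds

### D.1 Proof of Theorem 3

We use standard testing inequalities (Tsybakov, 2009, Chapter 2): $\mathrm{KL}\le\chi^2$, Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and the fact that any test between two laws errs under one of them with probability at least $\frac14e^{-\mathrm{KL}}$. Put $v=\ell(z)-\ell(z')$.

**Lemma 5.** *Let $\pi$ be a positive probability vector. Suppose that $|h_y|\le\pi_y/2$ for all $y$ and that $\langle h,v\rangle>0$. Then every learner for $\mathcal F_d$ has a distribution under which, with probability greater than $\delta$, its error is at least*
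$$c\,\langle h,v\rangle\min\Big\{1,\sqrt{d'/(nI_\pi(h))}\Big\}.$$

*Proof.* Write $I=I_\pi(h)$. For $\theta\in\{\pm1\}^d$ and $\epsilon\in(0,1]$, define the distribution
$$p_\theta(a,\zeta,y)=\frac{\pi_y-\epsilon\zeta\theta_ah_y}{2d}.$$
Since $\ell(f_\tau(a,\zeta))=(\ell(z)+\ell(z')+\zeta\tau_av)/2$, the error of $f_\tau$ under $p_\theta$ is
$$\epsilon\langle h,v\rangle\operatorname{Ham}(\tau,\theta)/d,$$
where $\operatorname{Ham}$ is the Hamming distance. By $\mathrm{KL}\le\chi^2$, the laws of the observed samples under $\theta$ and $\theta'$ have divergence at most $8n\epsilon^2I\operatorname{Ham}(\theta,\theta')/d$.

First take $\epsilon^2=\min\{1,d/(16nI)\}$, and follow Assouad's method. Neighboring parameters have total variation distance at most $1/2$. For uniform $\theta$, each coordinate of the output $\hat\tau$ is therefore wrong with probability at least $1/4$. Hence $\operatorname{Ham}(\hat\tau,\theta)\ge d/8$ with probability at least $1/7>\delta$, and this also holds for some fixed $\theta$.

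Next take $\epsilon^2=\min\{1,\log(1/(5\delta))/(8nI)\}$ and $\theta=\pm\mathbf 1$. Test these two parameters by the majority sign of $\hat\tau$. Under one of them, $\operatorname{Ham}(\hat\tau,\theta)\ge d/2$ with probability at least $5\delta/4$.

For $\delta\le1/8$ we have $\log(1/(5\delta))\ge\frac15\log(1/\delta)$. The larger of the two bounds proves the lemma. $\square$

*Part (i).* Assume $v\ne0$, since otherwise there is nothing to prove. Take the pair from Theorem 1(b), and apply Lemma 5 to $k^{-3/2}h$. The resulting bound is at least $cN(v)\min\{k^{-3/2},\sqrt{d'/n}\}$.

*Part (ii).* Here $v=2w$. Let $\pi$ be uniform and $h=w/(2k)$. By (5),
$$I_\pi(h)=k\lambda_\infty\|h\|_2^2\le\lambda_\infty/4,\qquad\langle h,w\rangle=\lfloor k/2\rfloor/k\ge1/3.\tag{11}$$
Apply Lemma 5.

*Part (iii).* Take
$$z=(\log k)(\mathbf e_1+\mathbf e_2)+\mathbf e_1,\qquad z'=(\log k)(\mathbf e_1+\mathbf e_2)+\mathbf e_2.$$
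At $z$ we have $\hat p_1-\hat p_2\ge(e-1)/(e+2)>1/3$, and passing to $z'$ swaps these two probabilities. Since $-\varphi'\ge1$, it follows that $v=\alpha(\mathbf e_2-\mathbf e_1)$ with $\alpha\ge1/3$.

Let $\pi=(\mathbf e_1+\mathbf e_2)/4+\mathbf 1/(2k)$ and $h=(\mathbf e_2-\mathbf e_1)/8$. Then $|h_y|\le\pi_y/2$ and $\langle h,v\rangle\ge1/12$. Lemma 1 and $\Phi(1/4)\ge\Phi(1)/4$ give $I_\pi(h)\le9\lambda_2/4$. Apply Lemma 5. $\square$

### D.2 Proof of Theorem 4

Put $G(l)=l\,\mathfrak R_l^*(\mathcal G)$ and $G(0)=0$. The function $G$ is nondecreasing and subadditive, which gives the first inequality below. Repeating each point $b$ times and applying the Jensen and Khintchine inequalities gives the second:
$$G(l)\le(1+l/m)\,G(m),\qquad G(bl)\ge\sqrt{b/2}\;G(l).\tag{12}$$

*Upper bound.* We have $\sup_{x,g,g'}|g(x)-g'(x)|=2G(1)$, and this number bounds the error of every hypothesis. That settles the case $\lambda_\infty n<1$. Otherwise, Theorem 1(c) and (12) give
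$$\frac D{\sqrt n}\le\frac{6G(1)}{\sqrt{\lambda_\infty n}}\le\frac{cG(1)}{\sqrt m}\le c\,\mathfrak R^*_m(\mathcal G).$$
Also $\bar\rho\sqrt{m/n}\le c$ and $\mathfrak R_m(\mathcal F)\le\mathfrak R_m^*(\mathcal G)$. Apply Theorem 2 in expectation with $\delta=1/2$.

*Lower bound.* Let $d=128m$, so that $G(d)\ge8G(m)$ by (12). Let $\theta$ be uniform on $\{\pm1\}^d$. Given $\epsilon>0$, choose points $x_1,\dots,x_d$, possibly repeated, with
$$\mathbb E\sup_g\sum_a\theta_ag(x_a)\ge G(d)-\epsilon.$$
Take $\pi$ and $h$ as in (11). Generate an example by drawing $a\in[d]$ uniformly, setting $x=x_a$, and drawing $y\sim\pi+\theta_ah$. We reveal $a$ to the learner, which can only help it. The risk is
$$R(g\,\mathbf e_1)=1-\frac{\langle h,w\rangle}d\sum_a\theta_ag(x_a).$$

Let $\bar\theta_a$ be the posterior mean of $\theta_a$. Comparing with the model in which $y\sim\pi$ shows that the mutual information between $\theta$ and the data is at most $nI_\pi(h)\le m/4$. The coordinates of $\theta$ are independent, so their individual mutual informations with the data sum to at most $m/4$. Pinsker's inequality then gives $\sum_a\mathbb E\bar\theta_a^2\le m/2$. Thus the set $J=\{a:|\bar\theta_a|>1/2\}$ has $\mathbb E|J|\le2m$.

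Consider a permutation of the labels that exchanges the positive and negative entries of $w$. Applying it to the examples with index $a$ preserves the marginal law of the data. It flips $\bar\theta_a$ and leaves the other posterior means unchanged. So, given their absolute values, the $\bar\theta_a$ have independent uniform signs.

Now split the sum over $a$ into $J$ and its complement. On the complement, use the fact that an expected Rademacher supremum is nondecreasing in the absolute value of each coefficient. For any learner $\hat g$, this gives
$$\mathbb E\sum_a\theta_a\hat g(x_a)\le\mathbb E\sup_g\sum_a\bar\theta_ag(x_a)\le\frac{G(d)}2+\mathbb E\,G(|J|)\le\frac{G(d)}2+3G(m),$$
where the last step uses (12). The expected error, averaged over $\theta$, is therefore at least
$$\frac{\langle h,w\rangle}d\Big(\frac{G(d)}2-3G(m)-\epsilon\Big)\ge\frac{\langle h,w\rangle}{128m}\big(G(m)-\epsilon\big).$$
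Let $\epsilon\to0$ and use $\langle h,w\rangle\ge1/3$. $\square$

### D.3 Proof of Proposition 1

Let $x$ be uniform on $10n^2$ points, and let $y$ be a fixed label with $w_y=1$. Put $\alpha=2/(k-1)$. Let $\mathcal G$ consist of the constant function $1$ and all functions with values in $\{\pm\alpha\}$, and take $\mathcal F=\{g\,\mathbf e_1:g\in\mathcal G\}$. The constant function $1$ has risk $0$, and every other hypothesis has risk at least $1-\alpha\ge1/2$.

For $s=1$, the unbiased loss of Ishida et al. (2019) and Feng et al. (2020) is
$$\sum_y\mathcal L^\circ(g(x)\mathbf e_1,y)-(k-1)\mathcal L^\circ(g(x)\mathbf e_1,\bar y)=1+(k-1)w_{\bar y}\,g(x).$$
With probability at least $19/20$, the inputs are distinct. In that case some $\{\pm\alpha\}$-valued function has empirical risk $-1$.

The empirical risk of the constant function $1$ has mean $0$ and variance at most $k^2/n\le1/36$. By Chebyshev's inequality, it exceeds $-1$ with probability at least $35/36$. So, with probability at least $0.9$, every empirical minimizer has error at least $1/2$.

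On the other hand, $m=\lceil n/(k-1)^2\rceil\ge k^2$, and $\mathfrak R_m(\mathcal F)\le\alpha+1/\sqrt m$. The bound of Corollary 1 is therefore at most $c\sqrt{\log(2/\delta)}/k$. $\square$
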